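\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{\bf Minimum energy null controls of scalar time-delay equations:
a short proof via division with remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Barkhayev's theorem on scalar linear equations,
retarded or neutral, with constant coefficients and finitely many point delays.
It states that, for any control time exceeding the largest delay, the
time-reversed null control of minimum energy lies in the closed span of the
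exponential solutions. The proof rests on a division with remainder, the maximum
modulus principle and Liouville's theorem. It needs no formula for the control
and no information on the location or multiplicity of the characteristic roots.
Separately, we verify the explicit formula for the control by one integration by
parts, when the control time exceeds the largest delay by at most the smallest
gap between the delays (zero included).
\end{abstract}

\section{Introduction}

This note concerns the scalar control equation
\begin{equation}\label{eq}
Lx(t):=\sum_{k=0}^N\bigl(d_k\dot x(t-r_k)-a_kx(t-r_k)\bigr)=u(t),\qquad t\ge0,
\end{equation}
with delays $0=r_0<r_1<\dots<r_N=1$ and real coefficients such that $d_0=1$ and
$(d_N,a_N)\ne(0,0)$. An \emph{initial state} is a real pair $(y,x_0)$ with
$x_0\in W^{1,2}(-1,0)$ and $y=x_0(0)$. If the equation is retarded, that is,
$d_1=\dots=d_N=0$, then every pair in $\mathbb R\times L^2(-1,0)$ is allowed.
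A control $u\in L^2(0,T)$ determines a unique trajectory $x$ with
\[
x=x_0\ \text{ on }[-1,0),\qquad x(0)=y,\qquad x|_{[0,T]}\in W^{1,2}(0,T),
\]
because on successive intervals of length $r_1$ equation \eqref{eq} says that
$\dot x-a_0x$ is a known $L^2$ function.

Fix $T=1+\varepsilon$ with $\varepsilon>0$. A control is \emph{admissible} if its
trajectory vanishes on $[\varepsilon,T]$. Writing $\U_T(y,x_0)$ for the set of
these controls, we look for the \emph{optimal} control $\widehat u$, the solution of
\begin{equation}\label{min}
\|u\|_{L^2(0,T)}\to\min,\qquad u\in\U_T(y,x_0).
\end{equation}

Damping problems of this kind go back to Krasovskii \cite{Kr}. For neutral
equations with one delay, Skubachevskii \cite{Sk} reduced \eqref{min} to a
boundary value problem; see \cite{Bu} for an account. Expansions in exponential
solutions are applied to optimal control in \cite{BM,BL}, and the completeness of
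these solutions is studied in \cite{LM,VL}.

The exponential solutions come from the zeros of the characteristic function
\[
\Delta(\lambda)=\sum_{k=0}^N(d_k\lambda-a_k)\e^{-r_k\lambda}.
\]
The \emph{characteristic space} $E_T$ is the closed complex span in $L^2(0,T)$ of
the functions $t^j\e^{\lambda t}$, where $\Delta(\lambda)=0$ and $j\ge0$ is less
than the multiplicity of $\lambda$. Barkhayev \cite[Theorem 4.6]{Ba}, who works with
$D(z)=\e^{iz}\Delta(iz)$ and assumes its zeros to be simple, found that
\begin{equation}\label{main}
\widehat u(T-\cdot)\in E_T\qquad\text{for every initial state and every }T>1.
\end{equation}
His argument is carried out for small $\varepsilon$. It parametrizes the admissible
controls, derives an integral equation for the optimal one, describes $E_T^\perp$
by the Paley--Wiener theorem, and then checks by computation that the relevant
inner products vanish.

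We prove \eqref{main} for all $T>1$ at once, with multiple zeros allowed and without
computing $\widehat u$. The optimal control is orthogonal to the controls that lead
from zero to zero. It is therefore enough to show that a control leads from zero to
zero when its Laplace transform vanishes at the zeros of $\Delta$. To see this we
divide the transform by $\Delta$ with remainder. The equation itself performs the
division: the quotient is the transform of the trajectory up to time $\varepsilon$.
The remainder is too small to be a nonzero multiple of $\Delta$.

Two of the ingredients are classical. The orthogonality criterion is the variational
identity of the damping problem (see \cite{Sk} and \cite[Lemma 1]{Bu}). Estimating a
quotient by an exponential polynomial on small circles is a device from the division
theory of Ehrenpreis and Malgrange \cite{Eh,Ma}; see also \cite{BD}. We prove what we
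need of both, and no result of the cited papers is used. Our contribution is the short
route from these ingredients to \eqref{main}.

Section 2 describes the admissible controls. Section 3 recovers the explicit solution
of \cite[Theorem 3.5]{Ba}, for $\varepsilon\le\min_k(r_k-r_{k-1})$. Section 4 proves
\eqref{main} and is independent of Section 3. The further application to vector
systems made in \cite{Ba} is not considered here.

\section{Admissible controls}

We allow complex controls and trajectories. This does not change \eqref{min}: the real
part of an admissible control is admissible, and it has smaller norm unless the control
is real. For a piecewise $W^{1,2}$ function $x$, the derivative in $Lx$ is taken almost
everywhere, so that jumps contribute nothing. Put
\[
W=\{q\in W^{1,2}(0,\varepsilon):\ q(0)=q(\varepsilon)=0\},
\]
and extend the elements of $W$ by zero to the whole line.

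\begin{prop}\label{affine}
For every initial state and every $T>1$, the set $\U_T(y,x_0)$ is a translate of the
subspace $LW\subset L^2(0,T)$. An admissible control is optimal if and only if it is
orthogonal to $LW$, and at most one is optimal.
\end{prop}

\begin{proof}
The admissible controls are the functions $Lx$, where $x$ equals $x_0$ on $[-1,0)$,
is a $W^{1,2}$ path from $y$ to $0$ on $[0,\varepsilon]$, and vanishes afterwards.
Such functions $x$ exist (take a linear path), and they form a translate of $W$.
Finally, a point of an affine subspace of a Hilbert space has least norm exactly when
it is orthogonal to the direction of the subspace, and two such points coincide.
\end{proof}

\section{Minimum energy problem for short times}

In this section only, we assume that
\begin{equation}\label{gap}
0<\varepsilon\le\min_{1\le k\le N}(r_k-r_{k-1}),
\end{equation}
so that the intervals $I_k=(r_k,r_k+\varepsilon)$, $0\le k\le N$, are disjoint.

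\paragraph{The simplest retarded equation.}
For $\dot x(t)=a_1x(t-1)+u(t)$, an admissible control satisfies $u(1+t)=-a_1x(t)$ when
$0<t<\varepsilon$. The criterion of Proposition \ref{affine} becomes
$\int_0^\varepsilon(u\dot q+a_1^2xq)\dd t=0$ for all $q\in W$, that is, $\dot u=a_1^2x$
on $(0,\varepsilon)$. So the optimal pair $(x,u)$ solves there a system of ordinary
differential equations with constant coefficients. The same happens in general, and we
simply write down the solution and check it.

\paragraph{The general equation.}
Let $\widetilde x$ be the uncontrolled trajectory, replaced by zero for $t>\varepsilon$.
On $[0,\varepsilon]$ it is given by
\[
\widetilde x(t)=\e^{a_0t}y+\sum_{k=1}^N\int_0^t\e^{a_0(t-\tau)}
\bigl(a_kx_0(\tau-r_k)-d_k\dot x_0(\tau-r_k)\bigr)\dd\tau .
\]
For $0<t<\varepsilon$ let $\varphi_k(t)=(L\widetilde x)(r_k+t)$; in particular
$\varphi_0=0$. Set
\[
\alpha=\sum_{k=0}^Nd_k\varphi_k,\qquad \beta=\sum_{k=0}^Na_k\varphi_k,\qquad
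d^2=\sum_{k=0}^Nd_k^2,\qquad \hat a^2=d^{-2}\sum_{k=0}^Na_k^2 .
\]
Let $S(t)=\hat a^{-1}\sinh\hat at$, or $S(t)=t$ if $\hat a=0$, and write
$(f*g)(t)=\int_0^tf(t-\tau)g(\tau)\dd\tau$.

\begin{thm}\label{explicit}
Under \eqref{gap} the optimal control is $\widehat u=L(\widetilde x+w)$, where $w=0$
outside $[0,\varepsilon]$ and, on $[0,\varepsilon]$,
\[
d^2w=cS-\dot S*\alpha-S*\beta,\qquad
c=\frac{(\dot S*\alpha+S*\beta)(\varepsilon)-d^2\widetilde x(\varepsilon)}{S(\varepsilon)} .
\]
In particular, on $(0,\varepsilon)$,
\begin{equation}\label{gen}
d^2\widehat u=c(\dot S-a_0S)-\alpha+\dot S*(a_0\alpha-\beta)+S*(a_0\beta-\hat a^2\alpha).
\end{equation}
\end{thm}

\begin{proof}
We have $w\in W^{1,2}(0,\varepsilon)$, $w(0)=0$ and
$w(\varepsilon)=-\widetilde x(\varepsilon)$, so $u=L(\widetilde x+w)$ is admissible.
Since $S(0)=0$, $\dot S(0)=1$ and $\ddot S=\hat a^2S$, two differentiations give
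\[
h:=d^2\dot w+\alpha=c\dot S-\hat a^2S*\alpha-\dot S*\beta,\qquad
\dot h=d^2\hat a^2w-\beta .
\]
Let $q\in W$ be real. The function $Lq$ vanishes outside the disjoint intervals $I_k$.
Hence, with $\gamma=\sum_{k=0}^Na_kd_k$,
\begin{align*}
\langle u,Lq\rangle
&=\sum_{k=0}^N\int_0^\varepsilon(\varphi_k+d_k\dot w-a_kw)(d_k\dot q-a_kq)\dd t\\
&=\int_0^\varepsilon\bigl(h\dot q+\dot hq-\gamma(w\dot q+\dot wq)\bigr)\dd t
=\bigl[(h-\gamma w)q\bigr]_0^\varepsilon=0 .
\end{align*}
By Proposition \ref{affine}, $u$ is optimal. On $(0,\varepsilon)$ we have
$d^2u=d^2(\dot w-a_0w)=h-\alpha-a_0d^2w$, which is \eqref{gen}.
\end{proof}

\begin{rem}
Formula \eqref{gen} is that of \cite[Theorem 3.5]{Ba}. The range stated there is
$\varepsilon<r_1$, but the derivation uses the disjointness of the $I_k$, and without it
the formula can fail. Take $\dot x(t)=x(t-\frac23)+x(t-1)+u(t)$, $y=1$, $x_0=0$ and
$\varepsilon=\frac12$. The formula of \cite{Ba} gives the trajectory
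$x(t)=S(\varepsilon-t)/S(\varepsilon)$ on $[0,\varepsilon]$, for which $\ddot x=2x$.
If $q\in W$ is positive on $(0,\varepsilon)$, then
\[
\langle Lx,Lq\rangle=\int_1^{7/6}\bigl(x(t-\tfrac23)q(t-1)+x(t-1)q(t-\tfrac23)\bigr)\dd t>0,
\]
so $Lx$ is not optimal.
\end{rem}

\section{Optimal controls and the characteristic space}

From now on $\varepsilon>0$ is arbitrary. We identify $LW$ with the orthogonal
complement of the time-reversed characteristic space. The analytic input is an analogue
of the fact that a remainder divisible by the divisor is zero.

\paragraph{The simplest retarded equation.}
Here $\Delta(\lambda)=\lambda-a_1\e^{-\lambda}$, and the two terms may cancel. However,
\[
\Delta(\lambda+z)=z+\lambda-a_1\e^{-\lambda}\e^{-z}
\]
is a combination of the fixed independent functions $z$, $1$, $\e^{-z}$. On a suitable
circle $|z|=\rho\le1$ it must therefore be comparable to its largest coefficient.
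This observation works equally well for any number of delays.

\paragraph{The general equation.}
Recall that $d_0=1$ and $(d_N,a_N)\neq(0,0)$.

\begin{lem}\label{remainder}
Let $R$ be an entire function with $|R(\lambda)|\le C(1+|\e^{-\lambda}|)$ for all
$\lambda\in\mathbb C$. If $G=R/\Delta$ is entire, then $R=0$.
\end{lem}

\begin{proof}
Let $P$ be the span of the linearly independent functions $\e^{-r_kz}$ and
$z\e^{-r_kz}$, $0\le k\le N$. For $p\in P$ let $\|p\|$ be the largest modulus of its
coefficients, and put
\[
m(p)=\sup_{0<\rho\le1}\ \min_{|z|=\rho}|p(z)| .
\]
The function $m$ is continuous, since
$|m(p_1)-m(p_2)|\le\max_{|z|\le1}|p_1(z)-p_2(z)|$. It satisfies $m(sp)=|s|\,m(p)$ for
$s\in\mathbb C$, and it is positive for $p\ne0$, since the zeros of $p$ are isolated.
The unit sphere of $P$ is compact, so $m(p)\ge\delta\|p\|$ on $P$ for some $\delta>0$.

Each translate $p_\lambda(z)=\Delta(\lambda+z)$ belongs to $P$. Its coefficients at
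$z$, $z\e^{-z}$ and $\e^{-z}$ are
\[
1,\qquad d_N\e^{-\lambda},\qquad (d_N\lambda-a_N)\e^{-\lambda}.
\]
Using the first two if $d_N\ne0$, and the first and third if $d_N=0$, we get
$\|p_\lambda\|\ge\kappa(1+|\e^{-\lambda}|)$ with $\kappa>0$ independent of $\lambda$.
The maximum modulus principle for $G$ on the discs of radius $\rho\le1$ about $\lambda$
gives
\[
|G(\lambda)|\,m(p_\lambda)\le\max_{|z|\le1}|R(\lambda+z)|\le \e\,C(1+|\e^{-\lambda}|).
\]
Thus $|G|\le\e\,C/(\delta\kappa)$, and $G$ is constant by Liouville's theorem. As
$\lambda\to+\infty$ along the real axis, $R$ stays bounded and $\Delta\to\infty$.
So the constant is $0$.
\end{proof}

Let $Jv(t)=v(T-t)$. This is a unitary involution of $L^2(0,T)$.

\begin{prop}\label{perp}
For every $T>1$ we have $LW=(JE_T)^\perp$.
\end{prop}

\begin{proof}
Let $v\in L^2(0,T)$ and $V(\lambda)=\int_0^Tv(t)\e^{-\lambda t}\dd t$. The space $JE_T$
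is the closed span of the functions $t^j\e^{-\lambda t}$, with $\lambda$ and $j$ as in the
definition of $E_T$. This family is invariant under complex conjugation, because $\Delta$
has real coefficients. Hence $v\perp JE_T$ if and only if $V/\Delta$ is entire.

Let $q\in W^{1,2}(0,\varepsilon)$ with $q(0)=0$ be extended by zero, and let
$Q(\lambda)=\int_0^\varepsilon q(t)\e^{-\lambda t}\dd t$. Then $Lq$ is supported in
$[0,T]$, and integration by parts gives
\begin{equation}\label{parts}
\int_0^T(Lq)(t)\,\e^{-\lambda t}\dd t
=\Delta(\lambda)Q(\lambda)+q(\varepsilon)\e^{-\varepsilon\lambda}\sum_{k=0}^Nd_k\e^{-r_k\lambda}.
\end{equation}
If $v=Lq$ with $q\in W$, this shows that $V/\Delta=Q$ is entire.

Conversely, suppose that $V/\Delta$ is entire. Take for $q$ the trajectory of the zero
initial state under the control $v$, replaced by zero for $t>\varepsilon$. Then $v-Lq$
vanishes on $(0,\varepsilon)$. Put $g(t)=(v-Lq)(\varepsilon+t)$ for $0<t<1$. By
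\eqref{parts},
\[
V=\Delta Q+\e^{-\varepsilon\lambda}R,\qquad
R(\lambda)=q(\varepsilon)\sum_{k=0}^Nd_k\e^{-r_k\lambda}+\int_0^1g(t)\e^{-\lambda t}\dd t .
\]
Thus $R/\Delta$ is entire. Since $|\e^{-\lambda t}|\le1+|\e^{-\lambda}|$ for
$0\le t\le1$, Lemma \ref{remainder} gives $R=0$. Letting $\lambda\to+\infty$ we find
$q(\varepsilon)=0$, and then $g=0$ by the injectivity of the Laplace transform.
So $q\in W$ and $v=Lq$.
\end{proof}

\begin{thm}\label{mainthm}
For equation \eqref{eq}, every initial state and every $T>1$, problem \eqref{min} has a
unique solution $\widehat u$, and
\[
\widehat u(T-\cdot)\in E_T .
\]
No other admissible control has this property.
\end{thm}

\begin{proof}
By Propositions \ref{affine} and \ref{perp}, $\U_T(y,x_0)$ is a translate of
$(JE_T)^\perp$. It therefore meets the closed subspace $JE_T=(LW)^\perp$ in exactly one
point. By Proposition \ref{affine}, that point is the unique optimal control.
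\end{proof}

\end{document}
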